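# The Optimal Cost of Learning the Dimension and Parameter of a Convex Model from Mini-Batches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selecting a model by an information criterion usually means fitting every candidate and comparing the results. Learning the dimension and the parameter together from mini-batches has been proposed as a cheaper alternative. We determine, up to logarithmic factors, how much any such method can save for smooth and strongly convex losses. The answer covers every sample size $n$, condition number $\kappa$ and inclusion order among the candidates. It is governed by the size of the largest subfamily that contains no long nested sequence. For $M$ nested models at relative accuracy $1/H$, the optimal number of single-observation evaluations is of order $n+\min\{M(n+\sqrt{n\kappa}),\,H\sqrt{n\kappa}\}$. Hence the dimension can be learned for essentially the cost of one fit when $n\ge\kappa H^2$. We also find the optimal cost of fitting all the candidates, which can be polynomially smaller than the cost of selecting one. The upper bounds come from a multilevel mini-batch algorithm, and the lower bounds hold for all randomized algorithms.

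**Keywords** Finite-sum optimization · Greene–Kleitman theorem · Mini-batch learning · Model selection · Oracle complexity

## 1 Introduction

The analysis of a large dataset rarely ends with one fitted model. The number of basis functions, the active groups of covariates or the radius of a constraint must also be chosen. The Akaike and Bayesian information criteria (AIC and BIC) [1, 2] and structural risk minimization [3] make this choice by minimizing a fitted loss plus a known penalty. With $n$ observations and $M$ candidates, the usual two-step procedure of fitting and then comparing evaluates at least $nM$ single-observation losses.

Wang, Xie and Xu [4] proposed to avoid this cost by learning the dimension and the parameter in one stochastic approximation run. Their mixed-binary simultaneous perturbation algorithm (MB-SPSA) reads mini-batches and carries parameter values from one dimension to the next. They reported large savings and stated a local convergence theorem under a search-direction assumption. Their work raises a basic question: if the result must be globally near-optimal for the criterion, how much can simultaneous learning save?

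For a single smooth and strongly convex model, the cost is known. Up to logarithmic factors, $n+\sqrt{n\kappa}$ evaluations are sufficient [5, 6] and necessary [7], where $\kappa$ is the condition number. Recent work studies the trade-off between full passes and individual samples for that problem [8]. Applied to each candidate, these methods cost $M(n+\sqrt{n\kappa})$.

Several approaches reduce the work across candidates. Approximate path algorithms limit the number of grid points on a regularization path, but solve a full problem at each point [9, 10]. Racing methods discard candidates using subsamples [11]. Agarwal, Bartlett and Duchi [12] use coarse grids of nested models under a computational budget, and obtain oracle inequalities with inflated penalties. In sparse problems, enumeration can be avoided by enlarging the dimension by a factor of order $\kappa$ [13], and there is conditional evidence that this factor is essentially necessary [14]. To our knowledge, matching upper and lower bounds on the mini-batch cost of minimizing the criterion itself have not been given, even for nested models.

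In this paper we give such bounds. There are three main findings.

(i) For every inclusion order, the effective number of fits is the size of the largest subfamily with no $h+1$ nested members. At relative accuracy $1/H$, full-data methods face $h\approx H$. When $n\ge\kappa$, mini-batches reduce this to $h\approx H\sqrt{\kappa/n}$, and no further.

(ii) Fitting all candidates obeys the same law with $h\approx H\kappa/n$. Comparing the models can therefore be much more expensive than fitting them.

(iii) For nested dimensions $0,\dots,p$ and most values of the penalty, the exact minimizer of the criterion can be found with polylogarithmically many passes over the data once $n\ge\kappa p^2$.

The algorithm combines warm starts across dimensions, as in [4], with variance reduction [15, 16] and multilevel estimation [17, 18]. The lower bounds borrow local smoothing [19], chain constructions [7] and a change of measure from bandit theory [20]. Their new ingredient is a convex loss in which each query is informative about only a few candidates, even when the candidates are nested. The theorem of Greene and Kleitman [21] makes the two sides meet.

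Section 2 presents the problem, the algorithm and the main theorem. Section 3 applies the theorem to common model families, and Sect. 4 concludes. The theorem is proved in the Appendix.

## 2 Methods

### 2.1 Background and Problem Formulation

Let $L(\theta)=n^{-1}\sum_{i=1}^n\ell_i(\theta)$ for $\theta\in\mathbb R^p$, where $\ell_i$ is the loss of observation $i$. The candidates are distinct known sets $\Theta_m$, $m\in P$, with known penalties $r_m$. We order $P$ by inclusion of the sets and write $M=|P|$ and $v_m=\min_{\Theta_m}L$.

**Assumption 1** *(Loss)* Each $\ell_i$ is convex with a $\kappa$-Lipschitz gradient, where $\kappa\ge2$, and $L$ is $1$-strongly convex.

**Assumption 2** *(Candidates)* Each $\Theta_m$ is closed and convex and contains $0$.

**Assumption 3** *(Range)* $L(0)-\min_m v_m\le\Delta$.

The modulus $1$ in Assumption 1 is a normalization, obtained by rescaling $\theta$. The constants $\kappa$ and $\Delta$ are known. A *query* chooses $(i,\theta)$ and receives $\ell_i(\theta)$ and $\nabla\ell_i(\theta)$. Given an accuracy $\varepsilon>0$, put $H=\Delta/\varepsilon$. We consider two tasks, indexed by $q$.

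- **Fitting ($q=1$).** For every $m$, return $\hat\theta_m\in\Theta_m$ with $L(\hat\theta_m)\le v_m+\varepsilon$.
- **Selection ($q=2$).** Return $\hat m$ and $\hat\theta\in\Theta_{\hat m}$ with $L(\hat\theta)+r_{\hat m}\le\min_m(v_m+r_m)+\varepsilon$.

A *chain* is a totally ordered subset of $P$, that is, a nested sequence of models. Let $a_h(P)$ be the largest size of a subset of $P$ that contains no chain of $h+1$ elements. Equivalently, it is the largest size of a union of $h$ sets of pairwise incomparable elements. The Greene–Kleitman theorem [21] states that

$$
a_h(P)=\min_{\mathcal C}\sum_{C\in\mathcal C}\min\{|C|,h\},\tag{1}
$$

where $\mathcal C$ ranges over the partitions of $P$ into chains.

We also use the single-fit guarantee of [6]. Under Assumption 1, start from a point of a closed convex set whose excess loss over that set is at most $\Delta$. For $\varepsilon'\le\Delta$, a feasible point with expected excess loss at most $\varepsilon'$ can be found with

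$$
O\big((n+\sqrt{n\kappa})\log(n\kappa\Delta/\varepsilon')\big)\tag{2}
$$

queries.

### 2.2 Two Mini-Batch Moves

Fix a failure probability $\delta\in(0,1/2)$, and let $\Lambda=\lceil C_0\log(MH/\delta)\rceil$ for a sufficiently large absolute constant $C_0$. A *state* is a triple $(\theta,g,f)$, where $g$ estimates $\nabla L(\theta)$ and $f$ estimates $L(\theta)$.

The first move, **Halve**, improves the parameter within a model $\Theta$. Suppose that $\theta\in\Theta$ has excess loss at most $U$. Starting at $x_0=\theta$, take $s=\lceil10^4\kappa\Lambda\rceil$ steps

$$
x_{t+1}=\Pi\Big(x_t-\frac{g+\nabla\ell_{i_t}(x_t)-\nabla\ell_{i_t}(\theta)}{128\kappa}\Big).\tag{3}
$$

The indices $i_t$ are independent and uniform, and $\Pi$ projects onto $\Theta\cap\{x:\|x-\theta\|^2\le2U\}$. The move returns $\theta'=s^{-1}\sum_{t=1}^s x_t$.

The second move, **Transfer**, carries the two estimates from $\theta$ to $\theta'$. Define

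$$
d_i=\nabla\ell_i(\theta')-\nabla\ell_i(\theta),\qquad
b_i=\ell_i(\theta')-\ell_i(\theta)-\langle\nabla\ell_i(\theta),\theta'-\theta\rangle .
$$

Let $\bar d$ and $\bar b$ be their averages over $B$ fresh independent uniform indices, or over the whole dataset if $B\ge n$. The new state is

$$
\big(\theta',\;g+\bar d,\;f+\langle g,\theta'-\theta\rangle+\bar b\big).\tag{4}
$$

### 2.3 The Multilevel Algorithm

For task $q$, set

$$
h=\Big\lceil H\min\{1,\kappa/n\}^{1/q}\Big\rceil.\tag{5}
$$

The algorithm bisects each chain of a partition attaining (1). Each interval of a chain carries a *budget* $V$, which bounds the decrease of the optimal loss across the interval. Large mini-batches are needed only when $V$ is large. This happens rarely, because the decreases along a chain add up to at most $\Delta$.

---

**Algorithm 1** Multilevel fitting and selection

1. Compute $L(0)$ and $\nabla L(0)$ by one pass. Choose a chain partition attaining (1).
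2. For each chain, relabeled as $\Theta_1\subset\dots\subset\Theta_c$, add $\Theta_0=\{0\}$ with state $(0,\nabla L(0),L(0))$ and call Split$(0,c,\Delta)$.
3. Return all pairs $(\hat\theta_m,\hat f_m)$. For selection, choose $\hat m$ minimizing $\hat f_m+r_m$.

**Split**$(j,k,V)$, given the state $(\theta_j,g_j,f_j)$:

1. If $j=k$ or $V\le\varepsilon/4$, set $(\hat\theta_m,\hat f_m)=(\theta_j,f_j)$ for $j\le m\le k$ and stop.
2. Set $l=\lceil(j+k)/2\rceil$, $B=\lceil\kappa\Lambda^{11}(V/\varepsilon)^q\rceil$ and $U=2V$.
3. Start from the state of $j$. While $U>\varepsilon/\Lambda^2$, apply Halve in $\Theta_l$, apply Transfer, and replace $U$ by $U/2$. Call the result $(\theta_l,g_l,f_l)$.
4. Let $D$ be $f_j-f_l$ clipped to $[0,V]$. Set $V_1=\min\{V,D+V/\Lambda\}$ and $V_2=\min\{V,V-D+V/\Lambda\}$.
5. Call Split$(j,l-1,V_1)$ and Split$(l,k,V_2)$.

If $\kappa>n$, replace step 3 of Split by a single fit (2) with $\varepsilon'=e^{-\Lambda}\varepsilon/\Lambda^2$, followed by one pass to compute $g_l$ and $f_l$ exactly.

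---

### 2.4 Theoretical Results

The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\log(n\kappa HM/\delta)$, with $\delta=1/3$ in lower bounds.

**Theorem 1** *Let $P$ be any nonempty finite partially ordered set, $n\ge1$, $\kappa\ge2$ and $q\in\{1,2\}$. With $h$ as in (5), define*

$$
\Phi_q=n+a_h(P)\,\min\{n+\sqrt{n\kappa},\ \kappa H^q\}.
$$

*(a) Let $H\ge1$. Under Assumptions 1–3, Algorithm 1 makes $\tilde O(\Phi_q)$ queries. With probability at least $1-\delta$, it satisfies $L(\hat\theta_m)\le v_m+\varepsilon/2$ for all $m$ and, if $q=2$, also $|\hat f_m-L(\hat\theta_m)|\le\varepsilon/8$ for all $m$. In particular, it solves task $q$.*

*(b) Let $H$ exceed a sufficiently large absolute constant. There is a family of coordinate subspaces with inclusion order $P$, and a penalty proportional to dimension, with the following property. Any randomized algorithm that solves task $q$ with probability at least $2/3$ for every loss satisfying Assumptions 1 and 3 needs $\tilde\Omega(\Phi_q)$ queries in the worst case.*

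**Proof** See the Appendix. □

**Remark 1** A method that only evaluates the full loss and its gradient corresponds to $n=1$. By Theorem 1, it needs $\tilde\Theta(a_{\lceil H\rceil}(P)\sqrt\kappa)$ passes for either task. This is the cost of bisecting the chains and fitting each visited model separately. In the worst case, every further saving is due to mini-batches.

**Remark 2** Part (b) also applies to methods that see only loss values, such as MB-SPSA. Conversely, $p+1$ values of $\ell_i$ give $\nabla\ell_i$ to arbitrary accuracy by finite differences. Such errors are absorbed by the term $e$ in the proof of Lemma 1 and by the constant in Lemma 2. For $\kappa\le n$, Algorithm 1 can therefore be run with $\tilde O(p\Phi_q)$ loss values. We do not claim that the factor $p$ is optimal.

## 3 Applying the Theorem to Statistical Models

### 3.1 Nested Models

Series expansions of increasing length and norm constraints of increasing radius both give a chain, for which $a_h(P)=\min\{M,h\}$. Substituting this in Theorem 1 gives the following result.

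**Corollary 1** *For $M$ nested convex models and $H$ as in Theorem 1(b), the optimal numbers of queries are*

$$
\begin{aligned}
\text{fitting:}\quad&\tilde\Theta\big(n+\min\{M(n+\sqrt{n\kappa}),\ H\min(\kappa,\sqrt{n\kappa})\}\big),\\
\text{selection:}\quad&\tilde\Theta\big(n+\min\{M(n+\sqrt{n\kappa}),\ H\sqrt{n\kappa}\}\big).
\end{aligned}
$$

For example, fix $\kappa$ and let $M=H=n$. All $n$ models can be fitted with $\tilde O(n)$ queries, while selecting one takes $\tilde\Theta(n^{3/2})$. With full passes only, either task takes $\tilde\Theta(n^2)$.

### 3.2 Exact Minimization of AIC- and BIC-Type Criteria

Consider $\Theta_0\subset\dots\subset\Theta_p$ with criterion $\mathrm{IC}_m=v_m+\lambda m$, where $\lambda>0$. We say that its minimizer $m^*$ has *margin* $\gamma\in(0,1]$ if $\mathrm{IC}_m-\mathrm{IC}_{m^*}\ge\gamma\lambda|m-m^*|$ for all $m$.

**Corollary 2** *Under Assumptions 1–3 and with a known margin $\gamma$, the exact minimizer can be found with probability at least $1-\delta$ using $\tilde O(n+\sqrt{n\kappa}/\gamma)$ queries. Here the hidden logarithms also involve $1/\gamma$ and $2+\Delta/\lambda$. For every dataset and every $\lambda_0>0$, margin $\gamma$ holds for all but a fraction $4p\gamma$ of the values $\lambda\in[\lambda_0,2\lambda_0]$.*

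**Proof** We maintain an interval $[j,k]$ containing $m^*$ whose endpoints have criterion at most $\mathrm{IC}_{m^*}+t$. Start with $[0,p]$ and $t=\Delta+\lambda p$. The margin gives $\lambda(k-j)\le2t/\gamma$, so $v_j-v_k\le3t/\gamma$.

Fit model $j$ to accuracy $t$ by (2) and Markov's inequality, and move the origin to the fitted point. Run Algorithm 1 on $[j,k]$ with $q=2$, range $4t/\gamma$ and $\varepsilon=t/4$. Since $H=16/\gamma$, this costs $\tilde O(n+\sqrt{n\kappa}/\gamma)$.

Each estimated criterion has error in $[-\varepsilon/8,5\varepsilon/8]$. Keep the indices whose estimates are within $3\varepsilon/4$ of the smallest. They include $m^*$, and each has criterion at most $\mathrm{IC}_{m^*}+t/2$. Repeat with the extreme kept indices and $t/2$. When $t<\gamma\lambda$, we have $j=k=m^*$. A union bound covers the logarithmically many rounds.

The last claim is an isolation argument in the spirit of [22]. The function $\lambda\mapsto\min_m\mathrm{IC}_m$ has at most $p$ breakpoints. If $\lambda$ is farther than $2\gamma\lambda_0$ from all of them, then $m^*$ remains optimal at $(1\pm\gamma)\lambda$, which is the margin condition. □

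Thus, for 99% of the penalties in such a range, exact selection costs $\tilde O(n+p\sqrt{n\kappa})$. This is $\tilde O(n)$ when $n\ge\kappa p^2$.

### 3.3 Non-Nested Models

If two orders are chosen independently from $\{1,\dots,d\}$, then $P$ is a grid and $a_h(P)$ is of order $d\min\{d,h\}$. For $n\ge\kappa H^2$, the $d^2$ candidates can be compared with $\tilde O(n+d\kappa H^2)$ queries.

If $d$ groups of parameters are switched on and off by binary indicators, as in [4], then $P$ is the Boolean lattice. For $n\ge\kappa H^2$, Sperner's theorem gives the selection cost

$$
\tilde O\Big(n+\kappa H^2\binom{d}{\lfloor d/2\rfloor}\Big).
$$

The sample size no longer multiplies the number of candidates.

## 4 Conclusion

We have determined, up to logarithmic factors, the query cost of fitting and of selecting among convex models with any given inclusion order. For nested models, the dimension comes at the price of one fit when $n\ge\kappa H^2$. Theorem 1 gives the unavoidable extra cost in the other regimes.

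The result counts evaluations of the loss, not projections or bookkeeping, and we have not optimized the logarithms. The lower bound is a worst case over smooth convex losses and over high-dimensional families with the given order. Special losses or special families may be easier. The nonconvex clustering, mixture and factor models of [4] are not covered.

## Appendix: Proof of Theorem 1

Throughout, $C$ denotes an absolute constant that does not depend on $C_0$.

### A.1 The Two Moves

Let $\theta^*$ minimize $L$ over a closed convex set $\Theta$, and write $E(x)=L(x)-L(\theta^*)$. For $x\in\Theta$ we have $\langle\nabla L(\theta^*),x-\theta^*\rangle\ge0$. Strong convexity therefore gives $\|x-\theta^*\|^2\le2E(x)$. Smoothness and convexity give

$$
\|\nabla\ell_i(x)-\nabla\ell_i(\theta^*)\|^2\le2\kappa\big[\ell_i(x)-\ell_i(\theta^*)-\langle\nabla\ell_i(\theta^*),x-\theta^*\rangle\big].
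$$

Averaging over $i$ and using the triangle inequality, we obtain for $x,x'\in\Theta$

$$
\|x-x'\|^2\le4\{E(x)+E(x')\},\qquad
\frac1n\sum_i\|\nabla\ell_i(x)-\nabla\ell_i(x')\|^2\le4\kappa\{E(x)+E(x')\}.\tag{6}
$$

**Lemma 1** *If $\theta\in\Theta$, $E(\theta)\le U$ and $\|g-\nabla L(\theta)\|\le\sqrt U/100$, then Halve returns $\theta'$ with $E(\theta')\le U/2$ with probability at least $1-e^{-\Lambda}$.*

**Proof** Put $R=\sqrt{2U}$, $\eta=1/(128\kappa)$, $e=g-\nabla L(\theta)$ and $E_t=E(x_t)$. The set onto which $\Pi$ projects contains $\theta^*$. The numerator in (3) equals $\nabla L(x_t)+e+\zeta_t$, where $\|\zeta_t\|\le2\kappa R$. Conditionally on the past, $\zeta_t$ has mean zero, and (6) gives $\mathbb E\|\zeta_t\|^2\le4\kappa(E_t+U)$.

Smoothness and convexity give

$$
E_{t+1}\le\langle\nabla L(x_t),x_{t+1}-\theta^*\rangle+\frac\kappa2\|x_{t+1}-x_t\|^2 .
$$

Combining this with the projection inequality and Young's inequality yields

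$$
E_{t+1}\le\frac{\|x_t-\theta^*\|^2-\|x_{t+1}-\theta^*\|^2}{2\eta}+\langle e+\zeta_t,\theta^*-x_t\rangle+\eta\|e+\zeta_t\|^2 .
$$

Since $\|\theta^*-x_t\|\le2R$, the last two terms total at most $U/30+Z_t$, where

$$
Z_t=\langle\zeta_t,\theta^*-x_t\rangle+2\eta\|\zeta_t\|^2.
$$

We have $|Z_t|\le3R\|\zeta_t\|\le12\kappa U$. Conditionally on the past,

$$
\mathbb EZ_t\le(E_t+U)/16,\qquad \mathbb EZ_t^2\le72\kappa U(E_t+U).
$$

Let $\nu=1/(1152\kappa U)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ shows that $\exp\{\nu\sum_t[Z_t-(E_t+U)/8]\}$ is a supermartingale. With probability at least $1-e^{-\Lambda}$, the sum in the exponent over $0\le t<s$ is therefore at most $\Lambda/\nu$. Summing the recursion and using $E_0\le U$ gives

$$
\frac78\sum_{t=1}^sE_t\le128\kappa U+\frac U8+1152\kappa U\Lambda+sU\Big(\frac1{30}+\frac18\Big)\le0.3\,sU.
$$

Convexity of $E$ completes the proof. □

**Lemma 2** *Suppose that $\theta,\theta'\in\Theta$ have excess loss at most $U$ and that $B\ge\kappa\Lambda$. With probability at least $1-4e^{-\Lambda}$, Transfer changes the gradient error by at most $C\sqrt{U\kappa\Lambda/B}$ in norm, and changes the value error by at most*

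$$
CU\sqrt{\kappa\Lambda/B}+\sqrt{8U}\,\|g-\nabla L(\theta)\|.
$$

**Proof** By (6), $\|\theta'-\theta\|\le\sqrt{8U}$ and $n^{-1}\sum_i\|d_i\|^2\le8\kappa U$. Also $\|d_i\|\le\kappa\sqrt{8U}$, and convexity gives $0\le b_i\le\sqrt{8U}\|d_i\|$.

We use Bernstein's inequality in Hilbert space [23]. If $\|X\|\le b$ and $\mathbb E\|X\|^2\le\sigma^2$, then the average of $B$ independent copies is within $C(\sigma\sqrt{\Lambda/B}+b\Lambda/B)$ of $\mathbb EX$ with probability at least $1-2e^{-\Lambda}$. Apply this to $\bar d$ and $\bar b$, and use $\kappa\Lambda/B\le1$. The remaining error in (4) is $\langle g-\nabla L(\theta),\theta'-\theta\rangle$. □

### A.2 Proof of Part (a)

Call an invocation of Split a *node* if it passes step 1. Every node has $\varepsilon/4<V\le\Delta$, and budgets do not increase down the recursion. For large $C_0$, there are at most $\Lambda$ levels of nodes and at most $\Lambda$ transfers per node. There are at most $M$ nodes in total. By a union bound, with probability at least $1-\delta$ no application of Lemma 1 or 2 whose hypotheses hold fails. We work on this event.

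**Accuracy when $\kappa\le n$.** We show by induction that every call satisfies

$$
L(\theta_j)\le v_j+\varepsilon/\Lambda^2,\qquad v_j-v_k\le V.\tag{7}
$$

This holds at the root. At a node, (7) shows that $\theta_j\in\Theta_l$ has excess loss at most $2V$, as step 3 requires.

Put $\omega(V)=\Lambda^{-5}(\varepsilon/V)^{q/2}$, so that $\sqrt{\kappa\Lambda/B}\le\omega(V)\le4\Lambda^{-5}$. Each transfer at this node adds at most $C\sqrt V\omega(V)$ to the gradient error. The function $\sqrt V\omega(V)$ is nonincreasing in $V$ for both values of $q$. The current state arose from the exact initial state by at most $\Lambda^2$ transfers, all at nodes with budgets at least $V$. Its gradient error is therefore at most

$$
C\Lambda^2\sqrt V\omega(V)\le 2C\Lambda^{-3}\sqrt\varepsilon\le\frac{\sqrt\varepsilon}{100\Lambda}.
$$

Thus Lemma 1 applies at every iteration of step 3, and $L(\theta_l)\le v_l+\varepsilon/\Lambda^2$.

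By Lemma 2, the value error changes by at most $C\Lambda^3V\omega(V)$ during the node. Hence

$$
|D-(v_j-v_l)|\le C\Lambda^3V\omega(V)+\varepsilon/\Lambda^2\le V/\Lambda .
$$

This proves (7) for both children. At termination, (7) gives $L(\hat\theta_m)\le v_m+\varepsilon/2$. If $q=2$, then $V\omega(V)=\varepsilon\Lambda^{-5}$, so every value error is at most $C\varepsilon/\Lambda\le\varepsilon/8$.

**Cost when $\kappa\le n$.** We always have $V_1+V_2\le(1+2/\Lambda)V$. The budgets at one level of one chain therefore total at most $e^2\Delta$. With $x=V/\varepsilon$, a node costs $\tilde O(\min\{n,\kappa x^q\})$, and

$$
\min\{n,\kappa x^q\}\le\min\{n(\kappa/n)^{1/q},\ \kappa H^{q-1}\}\,x.
$$

A chain of $c$ models has at most $c$ nodes, so it costs $\tilde O(\min\{cn,\,hn,\,\kappa H^q\})$. This is $\tilde O(\min\{c,h\}\min\{n,\kappa H^q\})$. Summing over chains and applying (1) gives $\tilde O(\Phi_q)$.

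**The case $\kappa>n$.** By Markov's inequality, each single fit has excess loss at most $\varepsilon/\Lambda^2$ with probability at least $1-e^{-\Lambda}$. Values are exact, so (7) follows as before. Each level of a chain has at most $4e^2H$ nodes. A chain therefore costs $\tilde O(\min\{c,h\}\sqrt{n\kappa})$, and (1) again gives $\tilde O(\Phi_q)$. □

### A.3 A Hard Family for Each Inclusion Order

Replacing $\ell_i(\theta)$ by $c^2\ell_i(\theta/c)$ and $r_m$ by $c^2r_m$ rescales $\Delta$ and $\varepsilon$ together. We may therefore choose the scale freely.

Fix integers $k,T,N\ge1$. Let $A\subset P$ contain no chain of $k+1$ elements and have size $a=a_k(P)$. For $m\in P$, let its *level* $\rho(m)\in\{0,\dots,k\}$ be the largest size of a chain in $\{m'\in A:m'\le m\}$. The level is nondecreasing, and $m'<m\in A$ implies $\rho(m')<\rho(m)$.

**Coordinates.** Let $d>a$ be a power of two. The parameter has $k$ *level blocks*, each a $T\times d$ array. It also has a $T\times N$ array $y_m$ for each $m\in P$.

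Let $e_{j,t}$ be the positive constant unit vector in row $t$ of level block $j$. Assign distinct nonconstant rows of the Sylvester–Hadamard matrix of order $d$ to the elements of $A$. Let $u_{m,t}$ be the row assigned to $m$, normalized and placed in row $t$ of block $\rho(m)$. All these vectors are orthonormal. Put

$$
e_j=T^{-1/2}\sum_te_{j,t},\qquad u_m=T^{-1/2}\sum_tu_{m,t},\qquad b=2\sum_{j=1}^ke_j.
$$

**Models.** The subspace $\Theta_m$ contains the arrays $y_{m'}$ with $m'\le m$. If $m\notin A$, it also contains level blocks $1,\dots,\rho(m)$. If $m\in A$, it contains the blocks before $\rho(m)$ and the coordinates of block $\rho(m)$ at which $u_m$ is positive. The inclusion order of these subspaces is exactly $P$.

Set $r_m=2\rho(m)-1$ on $A$ and $r_m=2\rho(m)+1$ elsewhere. These penalties are nondecreasing on $P$. We make them proportional to dimension in Sect. A.6.

**Losses.** For $m\in A$, define the linear functions

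$$
w_m(\theta)=\langle u_m,\theta\rangle,\qquad
\sigma_{m,t}(\theta)=\langle e_{\rho(m),t}-u_{m,t},\theta\rangle,\qquad
W_m=\sum_{\substack{m'\in A\setminus\{m\}\\ \rho(m')\ge\rho(m)}}w_{m'} .
$$

Every $\sigma_{m,t}$ vanishes on $\Theta_m$. Let $K$ be the closed convex set on which $\sum_{m\in A}w_m\le1$ and, for all $m\in A$ and all $t$,

$$
0\le y_m\le T^{-1/2}w_m\ \text{ entrywise},\qquad \|y_m\|\le1,\qquad T^{-1/2}W_m\le\sigma_{m,t}.\tag{8}
$$

In particular, $w_m\ge0$ on $K$. Given $1\le\beta\le\kappa-1$ and closed convex sets with $0\in K_i\subset K$, let

$$
\ell_i(\theta)=\tfrac12\|\theta-b\|^2+\tfrac\beta2\operatorname{dist}(\theta,K_i)^2 .
$$

Assumptions 1–3 hold with $\Delta=L(0)=2k$. The answer to a query $(i,\theta)$ is determined by $\theta$ and its projection onto $K_i$.

For $m\notin A$, we have $v_m+r_m\ge2k+1$. For $m\in A$, the projection of $b$ onto $\Theta_m$ is

$$
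b_m=2\sum_{j<\rho(m)}e_j+e_{\rho(m)}+u_m.
$$

Consequently, on $\Theta_m$,

$$
G_m(\theta):=L(\theta)+r_m-2k=\tfrac12\|\theta-b_m\|^2+\frac\beta{2n}\sum_i\operatorname{dist}(\theta,K_i)^2 .\tag{9}
$$

On this subspace, $w_m(\theta)=\langle e_{\rho(m)}+u_m,\theta\rangle/2$. The first term of (9) is therefore at least $(1-w_m(\theta))^2$. Equality holds at the points

$$
b_m-(1-w)(e_{\rho(m)}+u_m),\qquad 0\le w\le1.\tag{10}
$$

At such a point, $w_m=w$ and all other $w_{m'}$ vanish. For $m'\ne m$, the value of $\sqrt T\sigma_{m',t}$ is $2$, $w$ or $0$ according as $\rho(m')$ is below, equal to or above $\rho(m)$. Hence the points (10) lie in $K\cap\Theta_m$.

Write $Q$ for the worst-case number of queries of an algorithm that solves task $q$ with probability at least $2/3$.

### A.4 Hiding a Frequency in Each Model

**Lemma 3** *There is an absolute constant $C_1$ with the following property. Suppose that $a\ge2$, $0<\eta\le1/2$, $n\eta^2\ge C_1\beta\log(2M)$ and $H\ge2k(200/\eta)^{2/q}$. Then, for the family with $T=N=1$, we have $Q\ge a\beta/(50\eta^2)$.*

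**Proof** For bits $z_{im}$, $m\in A$, let

$$
K_i=\{\theta\in K:w_m(\theta)\le1/2\text{ whenever }z_{im}=1\}.
$$

*A query reads at most one bit.* Let $\bar\theta$ be the projection of $\theta$ onto $K$. At most one $m$ has $w_m(\bar\theta)>1/2$. If there is none, or if $z_{im}=0$, then $\bar\theta$ is also the projection onto $K_i$. Otherwise, the projection onto $K\cap\{w_m\le1/2\}$ has $w_m=1/2$. All other $w_{m'}$ are then at most $1/2$, so this point is the projection onto $K_i$.

*The fitted models.* Put $s_m=\beta\sum_iz_{im}/(2n)$. By (9),

$$
G_m(\theta)\ge(1-w)^2+s_m(w-1/2)_+^2,\qquad w=w_m(\theta).
$$

Equality holds at the points (10). Indeed, such a point lies in $K_i$ if $z_{im}=0$, and subtracting $(w-1/2)_+u_m$ puts it in every $K_i$. Minimizing over $w$ gives

$$
c_m:=\min_{\Theta_m}G_m=\frac{s_m}{4(1+s_m)},\qquad
G_m(\theta)-c_m\ge\{w_m(\theta)-(1-2c_m)\}^2 .\tag{11}
$$

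Choose $m^*$ uniformly from $A$. Draw the bits independently, with mean $(1-\eta)/(2\beta)$ in column $m^*$ and $1/(2\beta)$ elsewhere. For large $C_1$, Chernoff's inequality shows that all $s_m$ are within $\eta/16$ of their means with probability at least $0.99$. On this event, $c_{m^*}\le1/8$, and $c_m-c_{m^*}\ge\eta/128$ for every other $m\in A$.

The assumption on $H$ gives $\varepsilon\le(\eta/200)^{2/q}$. Successful selection therefore returns $m^*$. By (11), successful fitting also identifies $m^*$, as the maximizer of $w_m(\hat\theta_m)$.

*Change of measure.* Let $\mathbb P_0$ be the law of the run when all bits have mean $1/(2\beta)$, and let $\mathbb P_m$ be its law when $m^*=m$. Let $Q_m$ count the bits read in column $m$. The divergence for one such bit is at most $2\eta^2/\beta$, so

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_m)\le2\eta^2\,\mathbb E_0Q_m/\beta.
$$

By Pinsker's and Jensen's inequalities, the probability of identifying $m^*$ is at most $1/a+\sqrt{\eta^2Q/(a\beta)}$. This must be at least $2/3-0.01$, which gives the bound. □

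### A.5 Hiding a Sequence of Constraints in Each Model

**Lemma 4** *Suppose that $\kappa\ge5000n$, $n\ge4\log_2\kappa$ and $H\ge128k$. Then, for suitable $T$ and $N$, we have $Q\ge a\sqrt{n\kappa}/(C\log\kappa)$.*

**Proof** Put

$$
\beta=\kappa-1,\qquad T=\lfloor\sqrt{\beta/n}/32\rfloor\ge2,\qquad \alpha=\frac1{4\sqrt T},\qquad \tau=\frac\alpha{4T}.
$$

We may assume $Q\le aTn$. Choose $N\ge100(aTn+1)aT/\tau^2$.

For $m\in A$ and $1\le t\le T$, draw independent uniform indices $J_{m,t}\in\{1,\dots,N\}$. Let $Y_{m,t}(\theta)$ be entry $(t,J_{m,t})$ of $y_m$, and set $Y_{m,T+1}=0$. The *links* of $m$ are the constraints $F_{m,t}\le0$, where

$$
F_{m,0}=\alpha(2w_m-1)-Y_{m,1},\qquad
F_{m,t}=Y_{m,t}-Y_{m,t+1}-\sigma_{m,t}-\tau\quad(1\le t\le T).
$$

Assign each link to an independent uniform observation $I_{m,t}$. Choose $m^*\in A$ uniformly and independently, and delete its link $T$. Let $K_i$ consist of the points of $K$ that satisfy the remaining links assigned to $i$. Each $K_i$ contains $0$.

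*The gap.* For fixed $m$, the linear part of $(F_{m,0},\dots,F_{m,T})$ has operator norm at most $2+\sqrt2+2\alpha\le4$. Comparing $\theta$ with its projection onto each $K_i$ gives

$$
16\sum_i\operatorname{dist}(\theta,K_i)^2\ge\sum_tF_{m,t}(\theta)_+^2,
$$

where the sum on the right runs over the undeleted links of $m$.

If $\theta\in\Theta_m$ and $w_m(\theta)\ge3/4$, then $\sum_{t=0}^TF_{m,t}(\theta)\ge\alpha/4$. By the Cauchy–Schwarz inequality, $\sum_{t=0}^TF_{m,t}(\theta)_+^2\ge1/(512T^2)$. If instead $w_m(\theta)<3/4$, the first term of (9) is at least $1/16$. Since $\beta\ge1024nT^2$, we conclude that, on $\Theta_m$,

$$
G_m(\theta)\ge1/16\quad\text{whenever }m\ne m^*\text{ or }Y_{m,T}(\theta)\le\tau.\tag{12}
$$

On the other hand, take $b_{m^*}$ and set the $T$ entries $Y_{m^*,t}$ equal to $\alpha$. This point lies in $\Theta_{m^*}$ and in every $K_i$, and it has $G_{m^*}=1/32$. Since $\varepsilon\le1/64$, success in either task requires an output for $m^*$ with

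$$
\|y_{m^*}\|\le1\qquad\text{and}\qquad Y_{m^*,T}>\tau.\tag{13}
$$

*Few models are active at any point.* Call $m$ *active* at $\bar\theta\in K$ if $w_m>W_m+1/(16T)$ there. By (8), an inactive model satisfies all its links with $t\ge1$. List the active models in nonincreasing order of level. Each $w_m$ exceeds the sum of its predecessors by more than $1/(16T)$, and the total is at most $1$. The number of active models is therefore at most

$$
S=\log_2(1+16T)\le\log_2\kappa .
$$

*A simulated oracle.* Disclosing a link means revealing its observation and the hidden indices that occur in it. Initially, disclose link $0$ of every model. Answer a query $(i,\theta)$ by repeating the following round.

1. Project $\theta$ onto the subset of $K$ defined by the disclosed links assigned to $i$. Call the result $\bar\theta$.
2. For each model active at $\bar\theta$, test whether its first undisclosed link, if any, is assigned to $i$. If so, disclose it.
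3. If nothing was disclosed, answer with $\bar\theta$ and stop.

This simulation ignores the deletion, so it is independent of $m^*$.

The answer can violate an undisclosed link assigned to $i$ only if $Y_{m,t}(\bar\theta)>\tau$ for an index $J_{m,t}$ that is still hidden. Given the simulated history, that index is uniform. An array of norm at most $1$ has at most $\tau^{-2}$ entries above $\tau$. By the choice of $N$, with probability at least $0.99$ no answer has such an entry at a hidden index, and no output for a model $m$ with $\|y_m\|\le1$ has one in $y_m$.

Suppose that this event holds and that $J_{m^*,T}$ is still hidden at the end. Then the deleted link was never disclosed. Each answer is the projection onto a superset of $K_i$ and belongs to $K_i$, so it is the true projection. The real and simulated runs agree, and (13) fails.

Revealing $J_{m,T}$ takes $T-1$ disclosures for $m$ after the initial one. Let $R$ be the total number of disclosures after the initial ones. Independence from $m^*$ gives

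$$
\frac23\le0.01+\frac{\mathbb ER}{a(T-1)},\qquad\text{so}\qquad \mathbb ER\ge aT/4.\tag{14}
$$

*Counting tests.* Fix one link and all randomness except its observation. Suppose that $r$ distinct observations would be tested for it if every answer were negative. The link is then disclosed with probability $r/n$, and its expected number of tests is at least $r/2$. There are at most $Q+R$ rounds, each with at most $S$ tests. Summing over links gives

$$
\mathbb ER\le\frac{2S}n(Q+\mathbb ER).
$$

Since $n\ge4S$, it follows that $\mathbb ER\le4SQ/n$. With (14), this yields $Q\ge aTn/(16S)$. □

### A.6 Proof of Part (b)

It suffices to prove a lower bound for each of the two terms of $\Phi_q$, and to use the family that gives the larger one.

**The term $n$.** Give each $m'\in P$ one coordinate, included in the models $m\ge m'$, and add a coordinate $x$ common to all models. Let $\ell_i=\|\theta\|^2/2$, except that one uniformly chosen observation has the extra term $\pm nx$ with a uniform sign. Take $\Delta=1/2$. Either task requires finding the sign, whatever the penalty. The success probability is at most $1/2+Q/(2n)$, so $Q\ge n/3$.

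**The second term.** The definition of $a_h$ gives

$$
a_h(P)\le\lceil h/k\rceil a_k(P).\tag{15}
$$

It is therefore enough to use the construction with some $k=\tilde\Omega(h)$. Let $n_0=\lceil\max\{4\log_2\kappa,\,4C_1\log(2M)\}\rceil$, and first suppose $n\ge n_0$.

If $\kappa\ge5000n$, then $h=\lceil H\rceil$. Lemma 4 with $k=\lfloor H/128\rfloor$ gives the claim.

If $\kappa<5000n$, then $n+\sqrt{n\kappa}=O(n)$. Choose

$$
\beta=\min\Big\{\kappa-1,\frac n{n_0}\Big\},\quad
\eta=\max\Big\{\frac12\sqrt{\frac{n_0\beta}n},\ 200\Big(\frac2H\Big)^{q/2}\Big\},\quad
k=\Big\lfloor\frac H2\Big(\frac\eta{200}\Big)^{2/q}\Big\rfloor .
$$

For large $H$, we have $\beta\ge1$, $k\ge1$ and $\eta\le1/2$, and the conditions on $n$ and $H$ in Lemma 3 hold. Moreover,

$$
\beta=\tilde\Theta(\kappa),\qquad k=\tilde\Omega(h),\qquad \beta/\eta^2=\tilde\Omega(\min\{n,\kappa H^q\}).
$$

Lemma 3 and (15) give the claim when $a_k(P)\ge2$. When $a_k(P)=1$, we have $\Phi_q=\tilde O(n)$, which is already covered.

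If $n<n_0$, take a hard instance with $n_0$ observations and let all $n$ losses equal its average loss. Each query can be simulated with $n_0$ queries to that instance. By (15), replacing $n$ by $n_0$ changes $\Phi_q$ only by logarithmic factors.

**The penalty.** Finally, add a common list of coordinates that enter the losses only through $\|\theta-b\|^2/2$, with $b$ extended by zeros. For a large integer $D$, give model $m$ the first $Dr_m$ of them. The penalties $r_m$ are nondecreasing positive integers, so the inclusion order and the values $v_m$ do not change. As $D\to\infty$, the penalty $\dim(\Theta_m)/D$ converges to $r_m$. The selection gaps in Lemmas 3 and 4 are strictly larger than $\varepsilon$, so both proofs hold with this penalty for large $D$. □
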